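# Minimax rates for isometric manifold learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isometric manifold learning is the task behind Isomap: given $n$ random points on an unknown flat submanifold of $\mathbb R^D$, recover their $d$-dimensional coordinates up to a rigid motion. The best published error bound is of order $n^{-2/d}$. It requires a convex parameter domain and is known to be optimal only for worst-case point sets. Arias-Castro, Javanmard and Pelletier asked for the optimal error from a random sample. We determine it, up to logarithmic factors and in the worst case over $D$, for every dimension $d\ge2$ and every integer smoothness $k\ge2$. The rate is $n^{-(k+1)/d}$, with exactly two exceptions: when $k=2$ it is $n^{-7/5}$ for surfaces and $n^{-20/21}$ for $d=3$. Our estimator needs no convexity. It aligns local charts by Procrustes analysis, averages them, and then removes the first-order error of the average.

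## 1 Overview & Background

Manifold learning seeks low-dimensional coordinates for high-dimensional data. Its basic statistical model is the isometric one [21]. Latent points $x_1,\dots,x_n$ lie in a domain $\Omega\subset\mathbb R^d$, and we observe $y_i=\phi(x_i)$, where $\phi:\Omega\to\mathbb R^D$ preserves the lengths of curves. Both $\Omega$ and $\phi$ are unknown, so the $x_i$ can be recovered only up to a rigid motion.

Consider the case where $\Omega$ is convex, the curvature is bounded, and the sample is uniform. Arias-Castro, Javanmard and Pelletier [5, Section 7.1] posed the problem of finding the optimal average squared error. Write $h$ for the spacing of the sample, roughly $n^{-1/d}$. Arias-Castro and Chau [4] attained error $h^2$ and showed that this cannot be improved for a worst-case design. Since $h^2$ is also the accuracy with which a general manifold of bounded curvature can be located [2], one might expect it to be the answer for random samples too.

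There are two obstacles to doing better. First, a patch of radius $h$ can be flattened very accurately, but only up to a rigid motion, and aligning patches one after another accumulates error over $1/h$ steps. Shortest-path methods avoid this accumulation but need convexity. Second, chords are always shorter than geodesics. Errors in local distances therefore have a systematic part, which averaging alone does not remove.

### 1.1 Contribution & outline

For maps $\phi$ with $k$ bounded derivatives, we show that the minimax root mean squared error, in the worst case over $D$, is

$$
n^{-(k+\gamma)/d}\ \text{ up to logarithms},\qquad
\gamma=\begin{cases}4/5,&(k,d)=(2,2),\\ 6/7,&(k,d)=(2,3),\\ 1,&\text{otherwise.}\end{cases}\tag{1}
$$

Section 2 starts with a **deterministic** result: any $\varepsilon$-dense sample can be embedded with error $O(\varepsilon^k)$, on domains that may be nonconvex and have holes. For random samples we then add a correction that attains (1), with constants independent of $D$.

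Section 3 gives the matching lower bounds. When $\gamma=1$ they hold in a fixed ambient dimension. In the two exceptional cases they use an ambient dimension polynomial in $n$, and we do not determine the rate there for fixed $D$.

### 1.2 Related work

Methods for the isometric problem fall into three groups:

1. global distance methods, such as Isomap [21] and maximum variance unfolding [22], which can fail on nonconvex domains;
2. spectral methods, such as Hessian eigenmaps [11] and local tangent space alignment [23], which allow nonconvex domains but target the coordinates only up to an affine map;
3. methods that align local frames or patches [8, 14], closely related to point cloud registration [10].

The strongest published guarantee [4] belongs to the first group, and our estimator belongs to the third. For closed $C^k$ manifolds, the manifold and its geodesic metric can be estimated at rate $(\log n/n)^{k/d}$ [1, 2]. The lower bounds in those papers use different models and losses, and do not apply here.

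**Techniques.** Local polynomial fits of manifolds come from [2]. Charisopoulos, Benson and Damle [9] align local eigenspace estimates to a reference by Procrustes analysis and average them, with the error of the reference entering quadratically. We use this technique for charts. Recovering a displacement from its strain is classical [16], and our kernels follow the integration along John curves in [3]. The correction uses control variates [6], close pairs of design points [19], and multilevel telescoping [13]. The lower bounds use Nash's twist [17] and his embedding theorem [18].

### 1.3 Notation

We write $|\cdot|$ for Euclidean and operator norms, $A:B=\operatorname{tr}(A^\top B)$, and $\operatorname{sym}A$, $\operatorname{skew}A$ for the symmetric and skew parts of $A$. For a ball $B$, $tB$ is the concentric ball with $t$ times the radius. Derivatives of order $k$ are weak derivatives, and bounds on them hold almost everywhere.

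Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, $k$ and the parameter $L$ below, never on $D$. Throughout, $n$ is large and $\varepsilon$ is small in terms of $d,k,L$. We often use that the metric $M=\nabla H^\top\nabla H$ of a map $H$ satisfies

$$
2\,\partial_iH\cdot\partial_{jl}H=\partial_jM_{il}+\partial_lM_{ij}-\partial_iM_{jl}.\tag{2}
$$

## 2 Isometric manifold learning

Fix integers $d,k\ge2$ and a number $L\ge2$, all known to the estimator.

**Assumption 1.** The set $\Omega\subset\mathbb R^d$ is open and nonempty, and:

- **(a)** Any $x,x'\in\Omega$ are joined in $\Omega$ by a path of length at most $L|x-x'|$.
- **(b)** There is a point $x_\star$ such that every $x\in\Omega$ has an $L$-Lipschitz curve $c:[0,1]\to\mathbb R^d$ from $x$ to $x_\star$ with $B(c(\lambda),\lambda/L)\subset\Omega$ for all $\lambda$.
- **(c)** For $x\notin\Omega$ and $0<r\le1$, the set $B(x,r)\setminus\Omega$ contains a ball of radius $r/L$.
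- **(d)** The map $\phi:\mathbb R^d\to\mathbb R^D$ has $|\nabla^j\phi|\le L$ for $1\le j\le k$. On $\Omega$ it satisfies $\nabla\phi^\top\nabla\phi=I$ and $|\phi(x)-\phi(x')|\ge|x-x'|/L$.

*Remark 1.* Every bounded connected Lipschitz domain satisfies (a)–(c) for some $L$. For $k=2$ the assumption covers the class of [5], in which $\Omega$ is convex and $\phi(\Omega)$ has reach at least $\tau$. Indeed, geodesics then have curvature at most $1/\tau$, which bounds $\nabla^2\phi$ on $\Omega$. The map extends to $\mathbb R^d$ by [20, Chapter VI], and the lower Lipschitz bound follows from [7, Theorem 1].

### 2.1 Procrustes stitching

Suppose every point of $\Omega$ is within $\varepsilon$ of some $x_i$. Put $h=A\varepsilon$, where $A$ is a sufficiently large constant.

**Algorithm 1 (Procrustes stitching).**

1. *Patches.* Retain a maximal $\varepsilon$-separated subset of the $y_i$. Within it, choose a maximal $h$-separated set of anchors $y_a$. Let $I_a$ index the retained points within $4h$ of $y_a$.
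2. *Local charts.* Let $V_a\in\mathbb R^{D\times d}$ contain the top left singular vectors of $[y_i-y_a]_{i\in I_a}$. By least squares, fit a polynomial $\hat g_a$ of degree $k-1$ that predicts $(I-V_aV_a^\top)(y_i-y_a)$ from $V_a^\top(y_i-y_a)$. Among polynomial maps $P:\mathbb R^d\to\mathbb R^d$ of degree at most $k$ with $P(0)=0$, let $P_a$ minimize
$$\sup_{|z|\le h}\big|\nabla P^\top\nabla P-I-\nabla\hat g_a^\top\nabla\hat g_a\big|$$
to within $h^k$. Set $F_a(y)=P_a(V_a^\top(y-y_a))$.
3. *Reference alignment.* Join two anchors if some retained point is within $3h$ of both. Take a breadth-first tree with root $o$, and set $O_o=I$. For each child $b$ of $a$, solve the Procrustes problem
$$O_b\in\operatorname*{argmin}_{O^\top O=I}\ \min_{v}\sum_{i\in I_a\cap I_b}|OF_b(y_i)+v-O_aF_a(y_i)|^2.$$
4. *Linearized alignment.* Write $\hat F_a=(I+W_a)O_aF_a+v_a$. Over skew matrices $W_a$ and vectors $v_a,\xi_i$, minimize
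$$\max\Big\{h^{-k-1}\max_{a,\,i\in I_a}|\hat F_a(y_i)-\xi_i|,\ \ h^{1-k}\max_a|W_a|\Big\}.$$
5. *Averaging.* Return $F=\sum_a\rho_a\hat F_a$. The weights $\rho_a(y)\propto\beta(|y-y_a|^2/h^2)$ sum to one, where $\beta\ge0$ is smooth, equals $1$ on $[0,4]$ and vanishes on $[9,\infty)$.

*Remark 2 (Runtime).* Finding $P_a$ involves $O(1)$ unknowns and can be done by grid search. Step 4 is convex. For fixed $d,k,L$, the running time is polynomial in $n$ and $D$.

**Theorem 1.** *Let Assumption 1 hold, and let $x_1,\dots,x_n\in\Omega$ be $\varepsilon$-dense. There is a rigid motion $T$ such that the output of Algorithm 1 satisfies*
$$\sup_{x\in\Omega}|F(\phi(x))-Tx|\lesssim\varepsilon^k.$$

For $k=2$, this is the optimal worst-case rate of [4], now without convexity.

### 2.2 Proof outline

We first record some properties of the patches. The retained latent points are $2L\varepsilon$-dense and $\varepsilon/L$-separated, so each patch has $O(1)$ points. Each point of $\phi(\Omega)$ is within $5h/4$ of an anchor, and within $3h$ of only $O(1)$ anchors. Following the curves in (b) shows that the graph in Step 3 is connected, with diameter $O(1/h)$.

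By (b), for $x\in\Omega$ the set $\Omega\cap B(x,h/(2L))$ contains a ball of radius $h/(4L^3)$. So the retained points in $B(x,h/L)$ are *full* in the sense of Lemma 3: they control polynomials at scale $h$. They belong to every patch whose anchor is within $3h$ of $\phi(x)$.

The first lemma says that each chart is a rigid motion up to error $h^{k+1}$.

**Lemma 1.** *For each anchor, $P_a$ has bounded coefficients and $|V_aV_a^\top-\nabla\phi(x_a)\nabla\phi(x_a)^\top|\lesssim h$. There is an orthogonal matrix $R_a$ such that, on $\Omega\cap B(x_a,5Lh)$,*
$$\big|\nabla^j\big(F_a(\phi(x))-R_a(x-x_a)\big)\big|\lesssim h^{k+1-j},\qquad j=0,1,2.$$

*Proof.* See Section B.1. ∎

The second lemma recovers a vector field from its symmetrized gradient. Put $\Lambda=4L$. A *route* from $s\in\mathbb R^d$ is a $\Lambda$-Lipschitz curve $c:[\lambda_0,1]\to\mathbb R^d$ with $|c(\lambda)-s|\le\Lambda\lambda$. Its balls are $B_\lambda=B(c(\lambda),\lambda/\Lambda)$, and we set $B_\lambda=B_1$ for $1<\lambda\le2$.

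Fix a smooth radial probability density $\chi$ supported in the unit ball. For a vector field $w$, let $m_\lambda$ and $J_\lambda$ be the averages of $w$ and $\nabla w$ over $B_\lambda$, weighted by the rescaled $\chi$.

**Lemma 2.** *A route from $s$ determines kernels $K_\lambda$, each a vector of $d$ smooth symmetric matrix fields supported in $B_\lambda$, with*
$$|K_\lambda|+\lambda|\nabla K_\lambda|\lesssim\lambda^{-d}.\tag{3}$$
*Every $w$ with bounded second derivatives near the balls of the route satisfies*
$$m_{\lambda_0}+J_{\lambda_0}(s-c(\lambda_0))=m_1+(\operatorname{skew}J_1)(s-c(1))+\int_{\lambda_0}^2\Big(\int K_\lambda:\operatorname{sym}\nabla w\Big)d\lambda.\tag{4}$$
*Moreover, $|\frac{d}{d\lambda}J_\lambda|\lesssim\min\{\sup_{B_\lambda}|\nabla^2w|,\ \lambda^{-1}\sup_{B_\lambda}|\operatorname{sym}\nabla w|\}$.*

*Proof.* See Section B.2. ∎

With these lemmas we can prove a stronger form of Theorem 1.

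**Proposition 1.** *After a rigid change of latent coordinates, $G=F\circ\phi$ has bounded derivatives of orders $1,\dots,k$ on $\Omega$, and*
$$|G-\mathrm{id}|+|\nabla G^\top\nabla G-I|\lesssim h^k,\qquad|\nabla G-I|\lesssim h^k\log\tfrac1h,\qquad|\nabla^2G|\lesssim h^{k-1}.\tag{5}$$
*If $x\in\Omega$, $|\phi(x)-y_a|\le3h$ and $|y-\phi(x)|\le h$, then*
$$|\hat F_a(\phi(x))-G(x)|\lesssim h^{k+1},\qquad|\nabla\hat F_a(y)-\nabla\phi(x)^\top|\lesssim h.\tag{6}$$

*Proof.* Choose latent coordinates with $R_o=I$ and $0\in\Omega$.

In Step 3, the candidate $O=O_aR_aR_b^\top$ has residuals $O(h^{k+1})$, and hence so does the minimizer. The overlap is full, so Lemmas 1 and 3 give $|O_bR_b-O_aR_a|\lesssim h^k$. Summing along the tree gives $|O_aR_a-I|\lesssim h^{k-1}$ for all $a$.

An orthogonal matrix $I+X$ has $2\operatorname{sym}X=-X^\top X$. Thus $(O_aR_a)^\top=I+W_a+O(h^{2k-2})$ for some skew $W_a=O(h^{k-1})$. Take these $W_a$ with $v_a=x_a$ and $\xi_i=x_i$. Since $2k-2\ge k$, this shows that the optimal value in Step 4 is $O(1)$.

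For the minimizer, put $G_a=\hat F_a\circ\phi$. Up to the error in Lemma 1, $G_a$ is affine with linear part $U_a=(I+W_a)O_aR_a$, where
$$|U_a-I|\lesssim h^{k-1},\qquad|\operatorname{sym}U_a-I|\lesssim h^{2k-2}.$$
Suppose $y_a$ and $y_b$ are both within $3h$ of $\phi(x)$. Then $G_a-G_b=O(h^{k+1})$ on a full set near $x$. By Lemmas 1 and 3, its $j$th derivative at $x$ is $O(h^{k+1-j})$ for $j\le2$, and $O(h^{k-j})$ for $j\le k$. Since $|\nabla^j(\rho_b\circ\phi)|\lesssim h^{-j}$, the same bounds hold for
$$G-G_a=\sum_b(\rho_b\circ\phi)(G_b-G_a).$$
So $G$ has bounded derivatives, the first part of (6) holds, and $u=G-\mathrm{id}$ satisfies
$$|\nabla u|+|\nabla^2u|\lesssim h^{k-1},\qquad|\operatorname{sym}\nabla u|\lesssim h^k.$$

Apply Lemma 2 to $u$ along the curves in (b), and let $\lambda_0\to0$. All these routes share $B_1$. We obtain a vector $v$ and a skew matrix $W=O(h^{k-1})$, both independent of $x$, such that
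$$|u(x)-v-Wx|\lesssim h^k,\qquad|\nabla u(x)-W|\lesssim h^k+\int_0^1\min\{h^{k-1},h^k/\lambda\}\,d\lambda.$$
Since $e^W=I+W+O(h^k)$, the coordinates $e^Wx+v$ give (5).

Finally, $\nabla\hat F_a$ is Lipschitz near $\phi(x)$ and equals $\nabla\hat F_aV_aV_a^\top$. Also $\nabla\hat F_a(\phi(x))\nabla\phi(x)=I+O(h)$. The projector bound in Lemma 1 now gives the second part of (6). ∎

### 2.3 Consequences for random samples

Now let the $x_i$ be independent and uniform on $\Omega$. Define
$$\ell(\hat x,x)^2=\min_{T\text{ rigid}}\frac1n\sum_i|\hat x_i-Tx_i|^2,\qquad\mathcal R_n(D)=\inf_{\hat x}\sup_{(\Omega,\phi)}\big(\mathbb E\,\ell(\hat x,x)^2\big)^{1/2},$$
where the supremum is over all pairs satisfying Assumption 1.

Run Algorithm 1 on the first half of the sample with $\varepsilon=C_0(\log n/n)^{1/d}$. Let $\mathcal E$ be the event that this half is $\varepsilon$-dense, and that the empirical mass of every ball is within $C_0\sqrt{\log n/n}$ of its probability. For large $C_0$, a covering argument and the Vapnik–Chervonenkis inequality give $\mathbb P(\mathcal E^c)\le n^{-2k-2}$.

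Condition on a first half in $\mathcal E$, and use the coordinates of Proposition 1. By (a) and (5), $G$ is bi-Lipschitz on $\Omega$. Put $s_i=F(y_i)$, and on $G(\Omega)$ define
$$f=\phi\circ G^{-1},\qquad w=G^{-1}-\mathrm{id},\qquad S=\nabla f^\top\nabla f-I.$$
The $s_i$ are observed, $y_i=f(s_i)$, and $x_i=s_i+w(s_i)$. The map $f$ has $k$ bounded derivatives. Since $S=2\operatorname{sym}\nabla w+\nabla w^\top\nabla w$, (5) gives
$$|S|\lesssim h^k,\qquad|\nabla S|+|\nabla^2w|\lesssim h^{k-1},\qquad\operatorname{sym}\nabla w=\tfrac12S+O(h^{k+1}).\tag{7}$$
By Lemma 2, it remains to estimate smooth averages of the strain $S$.

**Algorithm 2 (Stitching with strain correction).**

1. Compute $F$ and the $s_i$ as above. Let $\mathcal U=\bigcup_{i\le n/2}B(s_i,h)$ and $\lambda_0=C_1h$, with $C_1$ a large constant.
2. Using only the first half, choose a route from each point of $\mathcal U$, so that all routes have the same endpoint and satisfy $3B_\lambda\subset\mathcal U$. Let $\hat\upsilon$ be $\operatorname{vol}(B_1)$ divided by the fraction of first-half $s_i$ that lie in $B_1$.
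3. For the kernels of the route from $s_i$, estimate $\int K_\lambda:S$ by $\hat\theta_{i,\lambda}$ as in Proposition 2 below. Use the second half of the sample, leaving out point $i$.
4. Return $\hat x_i=s_i+\frac12\int_{\lambda_0}^2\hat\theta_{i,\lambda}\,d\lambda$, projected onto the closed ball of radius $3L$ about $s_1$. If any step is impossible, return zeros.

We check Step 2. The set $\mathcal U$ contains $\Omega$ and all the $s_i$, and lies within $2h$ of $\Omega$. The curves in (b) therefore supply valid routes. They do so with room to spare, so routes can be chosen measurably from a countable family of polygonal curves.

Conversely, every chosen route has $2B_\lambda\subset\Omega$. Otherwise (c) would give a point of $3B_\lambda$ farther than $2h$ from $\Omega$. By (5) and Brouwer's theorem, $\frac32B_\lambda\subset G(\Omega)$.

The set $G^{-1}(B_1)$ lies between two balls whose radii differ by $O(h^2)$. Also $\sqrt{\log n/n}\le h$, because $d\ge2$. Hence $\hat\upsilon=(1+O(h))\operatorname{vol}(\Omega)$, and
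$$\text{the second-half }s_i\text{ are i.i.d. with density }(1+O(h))/\hat\upsilon\text{ on }G(\Omega).\tag{8}$$

**Proposition 2.** *Let $B=B_\lambda$ be a ball of a chosen route. Let $K$ be a known symmetric matrix field supported in $B$ and satisfying (3). From at least $n/3$ fresh observations one can compute $\hat\theta$ with*
$$\Big(\mathbb E\Big|\hat\theta-\int K:S\Big|^2\Big)^{1/2}\lesssim h^k(h/\lambda)^\gamma\log\tfrac1h.$$

*Proof.* See Section B.3. The estimator uses single observations when $k\ge3$ and close pairs when $k=2$. When $k=d=2$ it also uses nearly collinear triples. ∎

**Theorem 2.** *For all $d,k\ge2$ and all $D$, Algorithm 2 attains*
$$\mathcal R_n(D)\lesssim\Big(\frac{\log n}{n}\Big)^{(k+\gamma)/d}\log^2n.$$

*Proof.* Apply (4) to $w$ at $s_i$. The left side of (4) reproduces affine maps, and $G(\Omega)$ inherits (a) up to a constant. By (7), the left side therefore equals $w(s_i)+O(h^{k+1})$. Hence
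$$s_i+\frac12\int_{\lambda_0}^2\Big(\int K_\lambda:S\Big)d\lambda=x_i-m_1-(\operatorname{skew}J_1)(s_i-c(1))+O(h^{k+1}).$$
We have $|J_1|\lesssim h^k\log(1/h)$ and $|s_i-x_i|\lesssim h^k$. So the right side is $Tx_i+O(h^{k+1})$ for a single rigid motion $T$, determined by the first half.

Condition also on $s_i$. By Proposition 2 and Minkowski's inequality,
$$\big(\mathbb E|\hat x_i-Tx_i|^2\big)^{1/2}\lesssim h^{k+1}+h^k\log\tfrac1h\int_{\lambda_0}^2(h/\lambda)^\gamma d\lambda\lesssim h^{k+\gamma}\log^2\tfrac1h.$$
The final projection does not increase the error, since $Tx_i\in B(s_1,3L)$. It also bounds the loss by a constant on $\mathcal E^c$, whose contribution is negligible. ∎

## 3 Lower bounds

In this section $L$ exceeds a constant depending on $d$ and $k$. The first bound hides small displacements of individual points.

**Theorem 3.** *There is $D_0=D_0(d)$ such that $\mathcal R_n(D)\gtrsim n^{-(k+1)/d}$ for all $k\ge2$ and $D\ge D_0$.*

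*Proof.* See Section B.4. ∎

The second hides a dilation of the whole domain. The dilation changes only the observed distances between very close points, and random strain at larger scales masks these changes.

**Theorem 4.** *If $k=2$, $d\in\{2,3\}$ and $D\ge n^3$, then $\mathcal R_n(D)\gtrsim n^{-(2+\gamma)/d}/\log n$.*

*Proof.* See Section B.5. ∎

Both constructions take $\Omega$ to be a cube. The manifolds are images of this cube under bi-Lipschitz diffeomorphisms of $\mathbb R^D$ with bounded second derivatives, so their reach is bounded below [12, Theorem 4.19]. The lower bounds thus also apply in the setting of [5], for suitable constants in the definition of that class.

**Table 1.** Error rates for uniform samples, omitting logarithms.

| Setting | Rate | Matching lower bound | Reference |
|---|---|---|---|
| $k=2$, convex $\Omega$ | $n^{-2/d}$ | fixed designs only | [4] |
| $k=2$, $d=2$ | $n^{-7/5}$ | $D\ge n^3$ | Theorems 2, 4 |
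| $k=2$, $d=3$ | $n^{-20/21}$ | $D\ge n^3$ | Theorems 2, 4 |
| all other $k,d\ge2$ | $n^{-(k+1)/d}$ | $D\ge D_0(d)$ | Theorems 2, 3 |

## 4 Discussion

A random sample from a flat manifold can be embedded more accurately than a general manifold of the same smoothness can be located. The gain is one full power of the sample spacing, except under bounded curvature in dimensions two and three. There the limiting error is in the overall scale of the embedding.

Several questions remain. For fixed $D\ge D_0$, we place the rate in the two exceptional cases only between $n^{-3/d}$ and (1). Our lower bounds do not cover small codimension, where flatness is more restrictive. We have not optimized logarithms or treated observation noise. Finally, Theorem 2 uses uniform sampling, although Theorem 1 holds for every design.

## A Auxiliary results

Call $\mathcal Z\subset\mathbb R^d$ *full* if it comes within $4L\varepsilon$ of every point of some ball $B$ of radius $h/(10L^3)$.

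**Lemma 3.** *Let $\mathcal Z$ be full, and let $A=h/\varepsilon$ be a large enough constant. The following hold on any ball of radius $O(h)$ containing $B\cup\mathcal Z$, for maps into any Euclidean space.*

1. *A polynomial $P$ of degree at most $2k$ has $h^j|\nabla^jP|\lesssim\sup_{\mathcal Z}|P|$.*
2. *If $|\nabla^kg|\lesssim1$ on the ball and $|g|\lesssim h^k$ on $\mathcal Z$, then $|\nabla^jg|\lesssim h^{k-j}$ for $j\le k$.*
3. *If $|\nabla^kg|\lesssim1$ and $\mathcal Z$ has $O(1)$ points, the least squares polynomial $\hat g$ of degree $k-1$ has $|\nabla^j(g-\hat g)|\lesssim h^{k-j}$ for $j\le k$.*

*Proof.* For part 1, test against unit vectors to reduce to scalar $P$. Equivalence of norms and scaling give the bound with $\sup_B$ in place of $\sup_{\mathcal Z}$. They also give $\sup_B|P|\le\sup_{\mathcal Z}|P|+(C/A)\sup_B|P|$, with $C$ independent of $A$. Take $A\ge2C$.

For part 2, apply part 1 to a Taylor polynomial of $g$. For part 3, the Taylor polynomial is a competitor in the least squares problem, so part 2 applies to $g-\hat g$. ∎

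**Lemma 4 (Variance of U-statistics [15]).** *Let $m\le3$, and let $U$ be the average of a kernel $H$ over all ordered $m$-tuples of distinct members of an i.i.d. sample of size at least $n/3$. Then*
$$\operatorname{Var}U\lesssim\sum_{\emptyset\ne J\subset\{1,\dots,m\}}n^{-|J|}\,\mathbb E\Big[\mathbb E\big(|H(s_1,\dots,s_m)|\ \big|\ s_j,\,j\in J\big)^2\Big].$$

**Lemma 5 (Completion to a flat metric).** *For every smooth $\mathbb Z^d$-periodic symmetric matrix field $M$, there are $C>0$ and a smooth periodic map $\Phi$ into a Euclidean space, of dimension depending only on $d$, with $M+\nabla\Phi^\top\nabla\Phi=CI$.*

*Proof.* For large $C$, the field $CI-M$ is a smooth Riemannian metric on the torus. By Nash's theorem [18], every smooth compact Riemannian $d$-manifold has a smooth isometric embedding in a Euclidean space of dimension depending only on $d$. ∎

## B Omitted proofs

### B.1 Proof of Lemma 1

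We drop the subscript $a$ from $V$, $P$ and $\hat g$. On the patch, $y_i-y_a=\nabla\phi(x_a)(x_i-x_a)+O(h^2)$. By Lemma 3 for linear functions, the $d$th singular value of $[x_i-x_a]_{i\in I_a}$ is $\gtrsim h$. Wedin's perturbation bound gives $V=\nabla\phi(x_a)Q+O(h)$ for some orthogonal $Q$. This proves the projector bound.

The map $z(x)=V^\top(\phi(x)-y_a)$ has gradient $Q^\top+O(h)$ on $B(x_a,20L^2h)$. So it has an inverse $\Psi$ on $\{|z|\le10L^2h\}$, with $k$ bounded derivatives. Write
$$\phi(\Psi(z))=y_a+Vz+g(z),\qquad V^\top g=0.$$
Then $g$ has $k$ bounded derivatives and $|\nabla g|\lesssim h$. Lemma 3 gives $|\nabla^j(g-\hat g)|\lesssim h^{k-j}$. For $M=I+\nabla g^\top\nabla g$ and $\hat M=I+\nabla\hat g^\top\nabla\hat g$, it follows that
$$|M-\hat M|+h|\nabla(M-\hat M)|\lesssim h^k.\tag{9}$$
Wherever $\Psi(z)\in\Omega$, isometry gives $M=\nabla\Psi^\top\nabla\Psi$.

*A good polynomial exists.* By (2), $\nabla\phi^\top\nabla^2\phi=0$ on $\Omega$. Differentiating $k-2$ more times expresses $\nabla\phi^\top\nabla^k\phi$ through derivatives of order below $k$, which are Lipschitz. Take a ball of radius $h/(4L^3)$ inside $\Omega\cap B(x_a,h)$. On it,
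$$\nabla^kz=Q^\top\nabla\phi^\top\nabla^k\phi+O(h)$$
has essential oscillation $O(h)$. By the formula for derivatives of an inverse, so does $\nabla^k\Psi$ on a ball $B'$ of radius $h/(8L^3)$ in the image.

Hence there is a polynomial $P^*$ of degree at most $k$, with bounded coefficients, such that $|\nabla P^*-\nabla\Psi|\lesssim h^k$ on $B'$. By (9), the polynomial $\nabla P^{*\top}\nabla P^*-\hat M$ is $O(h^k)$ on $B'$. By Lemma 3 it is $O(h^k)$ on $\{|z|\le h\}$.

*Every near-minimizer is good.* By the previous step and Lemma 3, $\nabla P^\top\nabla P-\hat M$ is $O(h^k)$ on $\{|z|\le10L^2h\}$, with gradient $O(h^{k-1})$. Put $H=F_a\circ\phi$. On $\Omega\cap B(x_a,5L^2h)$,
$$\nabla H^\top\nabla H-I=\nabla z^\top(\nabla P^\top\nabla P-M)\nabla z$$
obeys the same two bounds, by (9). Identity (2) then gives $|\nabla^2H|\lesssim h^{k-1}$ there.

Let $R_a$ be the polar factor of $\nabla H(x_a)$. Integrating along the paths in (a) gives the stated bounds. Finally, $\nabla P=R_a\nabla P^*+O(h^k)$ on $B'$, so $P$ has bounded coefficients by Lemma 3. ∎

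### B.2 Proof of Lemma 2

Put $r=\lambda/\Lambda$, and evaluate $w$ and its derivatives at $c(\lambda)+rz$. For almost every $\lambda\le1$,
$$\dot J_\lambda=\int\chi(z)\nabla^2w[\dot c+\dot rz,\cdot\,]\,dz,$$
$$\frac d{d\lambda}\big(m_\lambda+J_\lambda(s-c)\big)=\dot r\int\chi(z)\nabla w\,z\,dz+\dot J_\lambda(s-c).\tag{10}$$
The first formula gives the first bound on $\dot J_\lambda$. Since $\chi$ is radial, $\chi(z)z=-\nabla\chi_1(z)$ for a smooth $\chi_1$ supported in the unit ball. So the integral in (10) equals $r\int\chi_1\Delta w\,dz$.

With $E=\operatorname{sym}\nabla w$, we have $\partial_{jl}w_i=\partial_jE_{il}+\partial_lE_{ij}-\partial_iE_{jl}$. Substitute this and integrate by parts in $z$, at the cost of a factor $1/r$. This gives the second bound on $\dot J_\lambda$.

In (10), the factor $1/r$ is offset by $r$ in the first term and by $|s-c|\le\Lambda^2r$ in the second. So (10) has the form $-\int K_\lambda:E$ with $K_\lambda$ satisfying (3). Integrate over $[\lambda_0,1]$. The remaining term $(\operatorname{sym}J_1)(s-c(1))$ is an integral of $E$ against a smooth kernel on $B_1$. Take this kernel as $K_\lambda$ for $1<\lambda\le2$. ∎

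### B.3 Proof of Proposition 2

Put $N=(\lambda/h)^d$, and note that $nh^d\ge1$. For large $C_1$, all the $O(h)$-neighborhoods of $B$ used below lie in $\frac32B\subset G(\Omega)$.

**Case $k\ge3$.** For each $q\in h\mathbb Z^d$ near $B$, fit a polynomial of degree $k-1$ to the retained first-half pairs $(s_i,y_i)$ with $|s_i-q|\le h$. Combine the fits into a map $\psi$ by a smooth partition of unity at scale $h$. By Lemma 3, $e=f-\psi$ satisfies $|\nabla^je|\lesssim h^{k-j}$ on $B$. Expanding $S$ and integrating by parts,
$$\int K:S=\int K:(\nabla\psi^\top\nabla\psi-I)-2\int\Big[\operatorname{div}K\cdot\nabla\psi^\top e+(K:\nabla^2\psi)\cdot e\Big]+O(h^{2k-2}).$$
The remainder is $O(h^{k+1})$ because $k\ge3$.

Let $a$ be the anchor nearest to $\psi(s)$, and put $\tau(s)=s-\hat F_a(\psi(s))$. This function is known. By (6),
$$\tau=\hat F_a(f)-\hat F_a(\psi)+O(h^{k+1})=\nabla\psi^\top e+O(h^{k+1}).$$
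Therefore
$$H=\operatorname{div}K\cdot(\nabla\psi^\top e-\tau)+(K:\nabla^2\psi)\cdot e$$
satisfies $|H|\lesssim\lambda^{-d}h^k$. It can be evaluated at every fresh $s_i$, since $e(s_i)=y_i-\psi(s_i)$. Let $\bar H$ be its sample mean, and set
$$\hat\theta=\int K:(\nabla\psi^\top\nabla\psi-I)-2\int\operatorname{div}K\cdot\tau-2\hat\upsilon\bar H.$$
By (8), the bias is $O(h^{k+1})$. The standard deviation is $O(h^kN^{-1/2})=O(h^{k+1}/\lambda)$.

**Case $k=2$, $d\ge3$.** It suffices to estimate $\bar S=\int\kappa S$ for each entry $\kappa$ of $K$. The quantity
$$\zeta(s,s')=|f(s)-f(s')|^2-|s-s'|^2$$
is observed at pairs of sample points. For $|v|\le h$, the velocity of $\alpha\mapsto f(s+\alpha v)$ varies by $O(|v|^2)$ on $[0,1]$. Its squared mean and its mean square therefore differ by $O(|v|^4)$. That is,
$$\zeta(s,s+v)=\int_0^1v^\top S(s+\alpha v)v\,d\alpha+O(|v|^4).$$
In particular $|\zeta|\lesssim h^2|v|^2$. For $v=r\theta$ with $|\theta|=1$, moving the shift onto $\kappa$ and using (3) gives
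$$Z(v):=r^{-2}\int\kappa(s)\zeta(s,s+v)\,ds=\theta^\top\bar S\theta+O(r^2+h^3/\lambda).\tag{11}$$

Let $\Pi(\theta)=\frac d2\big((d+2)\theta\theta^\top-I\big)$. The spherical mean of $(\theta^\top\bar S\theta)\Pi(\theta)$ is $\bar S$. For $t\le1$, let $\pi$ be the density of a vector with uniform direction and length uniform on $[th/2,th]$. Form the U-statistic with kernel
$$H(s,s+v)=\hat\upsilon^2\,\kappa(s)\,\pi(v)\,\Pi(v/|v|)\,\zeta(s,s+v)/|v|^2.$$
By (8) and (11), its bias for $\bar S$ is $O(h^2t^2+h^3/\lambda)$. By Lemma 4, its variance is
$$\lesssim h^4\lambda^{-d}\Big(\frac1n+\frac1{n^2(th)^d}\Big)\lesssim\frac{h^4}{Nt^d}.\tag{12}$$
Take $t=N^{-1/(d+4)}$. The error is $O\big(h^2(h/\lambda)^{2d/(d+4)}+h^3/\lambda\big)$. The exponent $2d/(d+4)$ is $6/7$ for $d=3$ and at least $1$ for $d\ge4$.

**Case $k=d=2$.** The bounds (11) and (12) remain valid. Identify $\mathbb R^2$ with $\mathbb C$. The matrix $\bar S$ is determined linearly by the angular Fourier coefficients $S_p$, $p\in\{0,2\}$, of its quadratic form. Let
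$$Z_p(r)=\frac1{2\pi}\int_0^{2\pi}e^{-ip\varphi}Z(re^{i\varphi})\,d\varphi=S_p+O(r^2+h^3/\lambda).$$
We estimate $Z_p$ at scale $h$ from pairs, and its changes across smaller scales from triples.

*The triple statistic.* Let $v=re^{i\varphi}$, with $\varphi$ uniform, and put $t=r/h\le1$. Let $\mu=\alpha+i\beta$ be uniform on $[\frac13,\frac23]\times[-\frac t{10},\frac t{10}]$. For $(s_1,s_2,s_3)=(s,s+\mu v,s+v)$, define
$$\Delta=\frac{\zeta(s_1,s_2)}\alpha+\frac{\zeta(s_2,s_3)}{1-\alpha}-\zeta(s_1,s_3)=\frac{|f(s_2)-(1-\alpha)f(s_1)-\alpha f(s_3)|^2-|b|^2}{\alpha(1-\alpha)},$$
where $b=i\beta v$ has $|b|\le r^2/h$.

By Taylor expansion at $s_2$, the vector in the numerator is $\nabla f(s_2)b+\varrho$ with $|\varrho|\lesssim r^2$. By (2) and (7), $|\nabla f(s_2)^\top\nabla^2f|\lesssim h$ within distance $h$ of $s_2$. So $|\nabla f(s_2)^\top\varrho|\lesssim hr^2$, and
$$|\Delta|\lesssim h^2|b|^2+hr^2|b|+r^4\lesssim r^4.\tag{13}$$

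Let $T_p(r)=\mathbb E_{\varphi,\mu}\big[e^{-ip\varphi}r^{-2}\int\kappa(s)\Delta\,ds\big]$. In the term with $\zeta(s_2,s_3)$, replacing $\kappa(s_1)$ by $\kappa(s_2)$ costs $O(h^2r/\lambda)$. The law of $\mu$ is invariant under conjugation and under $\mu\mapsto1-\mu$. Hence
$$T_p(r)=\mathcal PZ_p(r)-Z_p(r)+O(h^2r/\lambda),\qquad\mathcal Pg(r)=\mathbb E_\mu\Big[\frac{2|\mu|^2}\alpha\cos(p\arg\mu)\,g(|\mu|r)\Big].\tag{14}$$
Here $\mathcal P(r,\cdot)$ is a positive measure on $[r/3,3r/4]$ with density $O(1/r)$. Its mass is at least $4/5$ and equals $1+O(t^2)$.

*Telescoping.* Put $t_*=N^{-1/5}$ and $r_*=t_*h$. Let $\nu_0$ be uniform on $[h/2,h]$, and define the known measures
$$\nu_{j+1}=(\nu_j1_{r>r_*})\mathcal P,\qquad\nu=\sum_j\nu_j1_{r>r_*},\qquad\nu_*=\sum_j\nu_j1_{r\le r_*}.$$
The measure $\nu_j$ is supported on $r\le(3/4)^jh$, so only $O(\log\frac1h)$ terms are nonzero. Step $j$ multiplies the total mass, including mass already stopped, by a factor that is at least $4/5$ and equals $1+O((9/16)^j)$. Thus each $\nu_j$ has bounded mass, $\nu_*$ has mass $m_*\asymp1$, and $\nu$ has density $O(r^{-1}\log\frac1h)$. Summing (14),
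$$\int Z_p\,d\nu_0+\int T_p\,d\nu=\int Z_p\,d\nu_*+O(h^3/\lambda)=m_*S_p+O(r_*^2+h^3/\lambda).\tag{15}$$

*Estimation.* By (12), pairs estimate the first integral in (15) with error $O(h^3/\lambda)$. For the second, use the U-statistic with kernel
$$H(s_1,s_2,s_3)=\hat\upsilon^3\,\kappa(s_1)\,\pi(s_3-s_1,s_2-s_1)\,e^{-ip\varphi}\Delta/r^2,$$
where $\pi$ is now the density of $(v,\mu v)$ when $r$ is distributed according to $\nu$. By (8) and (13), its bias is $O(h^3\log\frac1h)$.

Split $H$ into dyadic ranges $r\asymp th$. On one range, $|H|\lesssim\lambda^{-2}r^2(r^4t)^{-1}\log\frac1h$. Given one point of the triple, the other two range over a set of measure $O(r^4t)$. Given two, the third ranges over a set of area $O(r^2t)$. Lemma 4 bounds the variance of this part by a constant times
$$\lambda^{-2}r^4\Big(\frac1n+\frac1{n^2r^2}+\frac1{n^3r^4t}\Big)\log^2\tfrac1h\lesssim\frac{h^4}{Nt}\log^2\tfrac1h.$$
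Sum the standard deviations over the ranges, and divide the estimate of (15) by $m_*$. The total error for $S_p$ is
$$\lesssim h^2\big(t_*^2+(Nt_*)^{-1/2}+h/\lambda\big)\log\tfrac1h\lesssim h^2(h/\lambda)^{4/5}\log\tfrac1h.\qquad∎$$

### B.4 Proof of Theorem 3

Let $h=1/\lceil n^{1/d}\rceil$, and divide $\mathcal Q=(0,1)^d$ into cells of side $h$. Fix a smooth function $\vartheta$, compactly supported in $(0,\frac12)\times(0,1)^{d-1}$ and equal to $1$ on a ball $B^+$. Extend it periodically. Fix also a ball $B^0\subset(\frac34,1)\times(0,1)^{d-1}$. Let $\sigma(s)$ be an independent uniform sign on each cell, and $+1$ outside $\mathcal Q$. Put
$$u(s)=\sigma(s)h^{k+1}\vartheta(s/h)e_1.$$

Let $\xi$ range over the vectors $e_j$ and $e_j\pm e_l$ with $j<l$. The matrices $\xi\xi^\top$ span the symmetric matrices and sum to $(2d-1)I$. So we can write $\operatorname{sym}\nabla(\vartheta e_1)=\sum_\xi A_\xi\,\xi\xi^\top$, with each $A_\xi$ a linear function of $\nabla\vartheta$.

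Apply Lemma 5 to $\sum_\xi\nabla A_\xi\nabla A_\xi^\top$ and to $\sum_\xi A_\xi^2\xi\xi^\top$. This gives maps $\Phi',\Phi''$ and constants $C',C''$. Set $\omega^2=2d+C'h^{2k-2}+C''h^{2k}$ and
$$f(s)=\Big(s,\ \big((1+\sigma h^kA_\xi(s/h))e^{i\xi\cdot s}\big)_\xi,\ h^k\Phi'(s/h),\ h^{k+1}\Phi''(s/h),\ \omega^{-1}h^{k+1}\vartheta(s/h)\Big).$$
This smooth map has $k$ bounded derivatives, and its number of coordinates depends only on $d$. A map $ae^{i\varphi}$ has metric $\nabla a\nabla a^\top+a^2\nabla\varphi\nabla\varphi^\top$. Hence
$$\nabla f^\top\nabla f=\omega^2I+2\operatorname{sym}\nabla u+\omega^{-2}\nabla u^\top\nabla u=\nabla\Theta^\top\nabla\Theta,\qquad\Theta(s)=\omega s+u(s)/\omega.\tag{16}$$
Thus $\phi=f\circ\Theta^{-1}$ and $\Omega=\Theta(\mathcal Q)=\omega\mathcal Q$ satisfy Assumption 1.

The points $s_i=\Theta^{-1}(x_i)$ are observed, and each cell has probability $h^d$. On the copies of $B^+$ and $B^0$, the density of $s_i$ equals $1$ and $f$ does not depend on $\sigma$.

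Call a cell *good* if it contains exactly two sample points, one in each of these balls. Since $nh^d\asymp1$, the expected number of good cells is $\gtrsim n$. Given the data, the sign of each good cell is still uniform. Its two points satisfy
$$x_i-x_j=\omega(s_i-s_j)\pm\omega^{-1}h^{k+1}e_1,\qquad|e_1\cdot(s_i-s_j)|\ge h/4.$$
So the two possible values of $|x_i-x_j|$ differ by $\gtrsim h^{k+1}$. The pairs are disjoint, and every estimator therefore satisfies
$$n\,\mathbb E\,\ell^2\ge\tfrac12\,\mathbb E\sum_{\text{good cells}}\big(|\hat x_i-\hat x_j|-|x_i-x_j|\big)^2\gtrsim nh^{2k+2}.\qquad∎$$

### B.5 Proof of Theorem 4

Let $h$ and $t$ be the largest powers of two not exceeding $n^{-1/d}$ and $c\,n^{-1/(2d+1)}$, respectively. The small constant $c$ is chosen at the end. Put
$$\eta=1/\log n,\qquad r_1=th,\qquad r_0=\eta h^2,\qquad\delta=\eta r_1^2.$$
Then $\delta$ has order $n^{-(2+\gamma)/d}/\log n$. Below, $r$ ranges over the $O(\log n)$ powers of two in $[r_1,h]$. The index $q\in\mathbb Z^d$ ranges over those translates whose supports meet $\mathcal Q'=[-1,2]^d$.

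**Step 1: two priors on flat manifolds.** Fix a smooth $\chi\ge0$ supported in $(-1,1)^d$ with $\sum_{q\in\mathbb Z^d}\chi(\cdot-q)^2=1$. Put
$$\rho_r(s,s')=\sum_q\chi(s/r-q)\chi(s'/r-q).$$
On $\mathcal Q'$, this kernel equals $1$ on the diagonal and vanishes when $|s-s'|\ge2\sqrt d\,r$. It is at least $1/2$ when $|s-s'|\le c_0r$, for some constant $c_0\le1$.

Fix a smooth $\vartheta$ supported in $(-2,2)^d$ and equal to $1$ on $[-1,1]^d$. Let $\Xi_{r,q}$ be random symmetric matrices. Their upper triangular entries are independent copies of $\eta X$, where $X$ has density $\cos^2(\pi x/2)$ on $[-1,1]$. Define
$$u_r(s)=r^3\sum_q\vartheta(s/r-q)\,\Xi_{r,q}\,(s/r-q),\qquad u=\sum_ru_r.$$
Then $|\nabla^ju|\lesssim\eta h^{3-j}$ for $j\le2$. For $\sigma\in\{0,1\}$, let
$$\Gamma_{\Xi,\sigma}(s,s')=\sum_r\langle s-s',u_r(s)-u_r(s')\rangle\rho_r(s,s')+\frac{\sigma\delta}2|s-s'|^2\rho_{r_1}(s,s').$$

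Let $\mathbf b$ be the fixed finite vector that lists all nonzero products of $\chi$, a monomial of degree at most two, and either $1$ or an integer translate of $\vartheta$. Expanding the inner products gives, on $\mathcal Q'\times\mathcal Q'$,
$$-\Gamma_{\Xi,\sigma}(s,s')=\sum_{r,q}r^4\,\mathbf b(s/r-q)^\top A_{r,q}\,\mathbf b(s'/r-q),$$
with symmetric matrices $A_{r,q}$ satisfying $|A_{r,q}|\le C\eta$.

Apply Lemma 5 to the periodizations of $\nabla\mathbf b^\top\nabla\mathbf b$ and $d\,\nabla\chi\nabla\chi^\top$. This gives maps $\Phi',\Phi''$ and constants $C',C''$. Set
$$\omega_\sigma^2=1+CC'\eta\sum_rr^2+C''r_0^2+\sigma\delta.$$
Let $f$ have the following blocks of coordinates:

- the point $s$ itself;
- $r^2(C\eta I+A_{r,q})^{1/2}\,\mathbf b(s/r-q)$, for all $r,q$;
- the twists $r_0^2\,\chi(s/r_0-q)\exp\big(i\,(e_j\cdot u(s))/(\omega_\sigma r_0^2)\big)$, for all $q$ and $j\le d$;
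- the completions $(C\eta)^{1/2}r^2\Phi'(s/r)$ for all $r$, and $r_0^2\Phi''(s/r_0)$.

There are $O(r_0^{-d})$ coordinates, which is at most $n^3$ for large $n$. Each scale $r$ contributes $O(\eta)$ to $|\nabla^2f|^2$. The twists contribute $O(1)$, because $|\nabla u|\lesssim r_0$. So $f$ has bounded first and second derivatives.

The mixed derivative of $-\Gamma_{\Xi,\sigma}$ on the diagonal is $2\operatorname{sym}\nabla u+\sigma\delta I$. The phases of the twists add $\omega_\sigma^{-2}\nabla u^\top\nabla u$ to the metric. The remaining terms add up to $\omega_0^2I$. Hence (16) holds on $\mathcal Q'$ with $\omega=\omega_\sigma$.

Take $\Omega=\omega_\sigma\mathcal Q$ and $\phi=Of\circ\Theta^{-1}$, where $O$ is an independent Haar orthogonal matrix on $\mathbb R^D$. Every realization satisfies Assumption 1.

**Step 2: reduction to a shift of $\Xi$.** Reveal the points $s_i=\Theta^{-1}(x_i)$ along with the data. Given $\Xi$ and $\sigma$, the squared Hellinger distance between the law of $s_i$ and the uniform law on $\mathcal Q$ is
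$$\lesssim\sup|u|+\sup|\nabla u|^2\lesssim\eta h^3=o(1/n),$$
since $d\le3$. At a cost of $o(1)$ in total variation, we may therefore take the $s_i$ uniform on $\mathcal Q$ and independent of $\Xi$.

With probability $1-O(n^2r_0^d)=1-o(1)$, the $s_i$ are $2\sqrt d\,r_0$-separated. The twists then contribute only a constant diagonal to the Gram matrix of the data. Because $O$ is Haar distributed, the conditional law of the data depends only on this Gram matrix. It thus suffices to compare the laws of $\big((s_i),(\Gamma_{\Xi,\sigma}(s_i,s_j))\big)$ for $\sigma=0$ and $\sigma=1$.

Suppose that an array $\Xi'$, depending only on the design, satisfies
$$\Gamma_{\Xi',0}(s_i,s_j)=\Gamma_{0,1}(s_i,s_j)\quad\text{for all }i,j.\tag{17}$$
By linearity, changing $\sigma$ from $0$ to $1$ is then the same as shifting $\Xi$ by $\Xi'$. The square root of the density of $X$ has a square-integrable weak derivative. Tensorizing the Hellinger distance therefore bounds the conditional total variation by $O(\|\Xi'\|/\eta)$, where $\|\cdot\|$ is the Euclidean norm of the whole array.

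**Step 3: constructing the shift.** The right side of (17) vanishes except at *close* pairs, those with $|s_i-s_j|<2\sqrt d\,r_1$. Fix a close pair $i<j$. Among the other points, let $s_l$ be nearest to $s_i$. Let $R_3\le R_4$ be the two smallest distances from $s_i$ to those points, each capped at $h$. Let $\varsigma$ be the smaller of the sines of the angles at $s_i$ and $s_j$ in the triangle $s_is_js_l$. Put
$$R=\max\{R_3,\ \varsigma R_4\}.$$

*Claim.* If $R\ge C_2r_1$ for a large constant $C_2$, then a single matrix $\Xi'_{r,q}$ of norm $O(\delta/R^2)$ produces the required value at $(i,j)$ and zero at every other pair.

To see this, take $q$ nearest to $s_i/r$. The matrix $\Xi'_{r,q}$ affects only pairs inside $B(s_i,9r)$. On a pair inside $B(s_i,c_0r/2)$ with difference $v$, it contributes $r^2\rho_r\,v^\top\Xi'_{r,q}v$, where $\rho_r\ge1/2$. There are two cases.

- If $R_3\ge c_0R/40$, choose $r\in(R_3/20,R_3/10]$. Only the pair $(i,j)$ is affected. A multiple of $I$ of size $O(\delta/r^2)$ works.
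- Otherwise $R=\varsigma R_4$ and $R_3<c_0R_4/40$. Choose $r\in(R_4/20,R_4/10]$. Only the triangle is affected, and it lies in $B(s_i,c_0r/2)$. Let $n_1,n_2$ be unit normals to the sides $s_is_l$ and $s_js_l$ within the plane of the triangle. The form $v\mapsto(n_1\cdot v)(n_2\cdot v)$ vanishes on these two sides. On the third side its absolute value is at least $\varsigma^2|s_i-s_j|^2$. A multiple of size $O(\delta/(r\varsigma)^2)$ works.

In both cases, a large $C_2$ ensures that $r\ge r_1$ and $s_j\in B(s_i,c_0r/2)$. This proves the claim.

If every close pair has $R\ge C_2r_1$, adding these matrices gives (17). Pairs that use the same index $(r,q)$ belong to one cluster of at most three points. Hence
$$\|\Xi'\|^2/\eta^2\lesssim\sum_{\text{close pairs}}(r_1/R)^4.\tag{18}$$

**Step 4: the cost of the shift.** Condition on a close pair $s_i,s_j$, and let $C_2r_1\le\varrho<h$. For another index $l$, let $R^{(l)}$ be the distance from $s_i$ to the nearest point with index outside $\{i,j,l\}$, capped at $h$. This variable is independent of $s_l$. Since $\mathbb P(R^{(l)}\le x)\lesssim(x/h)^d$, we have $\mathbb E(R^{(l)})^{1-d}\lesssim h^{1-d}$.

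If $R\le\varrho$, then some $s_l$ lies within $\varrho$ of $s_i$ and within $2\varrho^2/R^{(l)}$ of the line through $s_i$ and $s_j$. A union bound gives
$$\mathbb P(R\le\varrho\mid s_i,s_j)\lesssim n\varrho^{2d-1}h^{1-d}\lesssim(\varrho/h)^{2d-1}.$$
The expected number of close pairs is $O(nt^d)$. So the probability that some close pair has $R<C_2r_1$ is $O(nt^{3d-1})=O(nt^{2d+1})$. Summing over dyadic $\varrho$, for $d\in\{2,3\}$,
$$\mathbb E\big[(r_1/R)^4\,1_{R\ge C_2r_1}\ \big|\ s_i,s_j\big]\lesssim t^4+\sum_{r_1\le\varrho\le h}(r_1/\varrho)^4(\varrho/h)^{2d-1}\lesssim t^{d+1}.$$
Thus the right side of (18), restricted to the event that the shift exists, has expectation $O(nt^{2d+1})=O(c^{2d+1})$. For small $c$ and large $n$, the two laws of the augmented data are within $1/3$ in total variation. Every test for a uniformly chosen $\sigma$ then errs with probability at least $1/3$.

**Step 5: separation.** Let $\operatorname{sd}(x)$ be the root mean squared distance of a configuration from its centroid. It satisfies $|\operatorname{sd}(\hat x)-\operatorname{sd}(x)|\le\ell(\hat x,x)$. Since $h=o(t^2)$,
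$$\operatorname{sd}(x)=\omega_\sigma\operatorname{sd}(s)+O(\eta h^3)=\omega_\sigma\operatorname{sd}(s)+o(\delta).$$
Moreover $\omega_1-\omega_0\ge\delta/3$, and $\operatorname{sd}(s)\ge1/4$ with probability $1-o(1)$. On that event, an estimate with $\ell\le\delta/30$, together with the revealed $s_i$, identifies $\sigma$. By Step 4, every estimator therefore has $\ell>\delta/30$ with probability at least $1/4$ under the mixture of the two priors. Hence $\mathcal R_n(D)\gtrsim\delta$. ∎
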